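# Greedy Adaptive Critics for LQR Problems: Short Convergence Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy adaptive critics improve a value estimate and a controller in the same step. For linear quadratic regulation (LQR), Landelius and Knutsson associated the critics HDP, DHP, ADHDP and ADDHP with two damped Riccati recursions and proved that both converge.

This paper proves their two convergence results in one paragraph each, under the same hypotheses and for every step length in $(0,1]$. The first recursion is increasing, and the inequality expressing this also bounds it. The second converges because the limit of the first is a least fixed point. No stabilizing feedback, comparison sequence or theorem on Riccati equations is used.

The original theorems also assert that the Riccati equation has only one positive semidefinite solution. This can fail under their hypotheses. The limit is always the least such solution and always gives the optimal controller. Uniqueness is proved here in exactly the cases where it holds.

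## 1 Introduction

Linear quadratic regulation is a natural test of reinforcement learning in continuous state spaces. Its value functions are quadratic forms, so a learning rule becomes a matrix recursion that can be studied exactly.

The recursions considered here are those of Theorems B.1 and B.2 in [Landelius and Knutsson, 1996]. Their proof follows [Lancaster and Rodman, 1995]. It establishes a comparison lemma, obtains monotonicity from one auxiliary sequence, and obtains a bound from another, built from a stabilizing feedback and estimated through a Kronecker product. The argument is then repeated for the Q-function. Uniqueness of the Riccati solution is quoted.

For step length one there is a shorter, classical argument [Bertsekas, 2005, Proposition 4.4.1]. The iterates are identified with optimal finite horizon costs, which are bounded by the cost of steering the state to the origin. Observability then gives closed loop stability, and stability gives uniqueness. Lee treats the undamped Q-function recursion by order preservation, taking the stabilizing Riccati solution from the classical theory [Lee, 2022]. Wu and Lin reach that solution through nonlinear Perron–Frobenius theory, again under observability [Wu and Lin, 2025]. Na and Lee use Bellman inequalities for a damped critic with a gradient actor, assuming a definite state cost and a stabilizing initial feedback [Na and Lee, 2026].

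The present proof keeps order preservation and steering to the origin, and combines them with two observations.

1. For any step length, saying that an update increases the estimate is the same as saying that the estimate satisfies a dissipation inequality. Controllability bounds all solutions of that inequality at once, an idea that goes back to [Willems, 1971].
2. The two kinds of critic apply the same two maps in opposite orders, so their least fixed points correspond. This is the rolling rule of fixed point calculus [MPC Group, 1995].

The uniqueness assertion needs a correction. For $A=2$, $B=R=1$ and $Q=0$, all the original hypotheses hold, but the Riccati equation $K=4K/(1+K)$ is solved by both $0$ and $3$. Such examples are well known [Bertsekas, 2018]. The exact criterion given below belongs to the classical theory of semidefinite solutions [Kučera, 1972, Wimmer, 1996] and is not claimed as new. For $Q=0$ it is the criterion for null controllability with vanishing energy [Priola and Zabczyk, 2003, Ichikawa, 2008]. Its sufficiency is proved here with the extremal ratio device of [Krasnosel'skii, 1964], and its necessity by perturbing the cost, as in [Bertsekas, 2018].

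These works are cited for credit only. The proofs in appendix B use nothing beyond elementary linear algebra and limits.

## 2 Setting the stage

This section fixes the notation and splits the Bellman operator into the two maps from which the critics are built.

### 2.1 Linear quadratic regulation

For a real symmetric matrix $W$, write $W[x]=x^TWx$. The relation $W\le W'$ means that $W[x]\le W'[x]$ for all $x$.

A *trajectory* is a sequence of states $x_j\in\mathbb R^n$ and responses $y_j\in\mathbb R^m$ with $x_{j+1}=Ax_j+By_j$. Its cost is the sum of the terms

$$r(x_j,y_j)=Q[x_j]+R[y_j],\qquad Q\ge0,\quad R>0.$$

The pair $(A,B)$ is assumed controllable, that is, $(B\ \ AB\ \cdots\ A^{n-1}B)$ has rank $n$. Every state can therefore be steered to the origin in $n$ steps.

### 2.2 Dynamic programming

The first map turns a value function $K\ge0$ into a Q-function:

$$\mathcal EK=\begin{pmatrix}Q&0\\0&R\end{pmatrix}+\begin{pmatrix}A^T\\B^T\end{pmatrix}K\begin{pmatrix}A&B\end{pmatrix},\qquad (\mathcal EK)[x,y]=r(x,y)+K[Ax+By].\tag{1}$$

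The second turns a Q-function $H\ge0$, with $H_{yy}>0$ or $H=0$, into a value function:

$$(\mathcal MH)[x]=\min_yH[x,y]=H[x,\Lambda(H)x].\tag{2}$$

Here $\Lambda(H)=-H_{yy}^{-1}H_{yx}$ and $\Lambda(0)=0$; see section A.1. It is immediate from eqs. 1 and 2 that *both maps preserve order and positive semidefiniteness*.

Since $(\mathcal EK)_{yy}\ge R>0$, the Bellman operator $T=\mathcal M\mathcal E$ is defined and continuous on all $K\ge0$. It satisfies

$$(TK)[x]=\min_y\{r(x,y)+K[Ax+By]\},\tag{3}$$

and the minimum is attained at $y=L(K)x$, where

$$L(K)=\Lambda(\mathcal EK)=-(R+B^TKB)^{-1}B^TKA.\tag{4}$$

Written out, $K=TK$ is the discrete algebraic Riccati equation (DARE)

$$K=Q+A^T\bigl(K-KB(R+B^TKB)^{-1}B^TK\bigr)A.\tag{5}$$

## 3 Adaptive critics

The four critics, named as in [Werbos, 1992], fall into two pairs. This section recalls the recursion that Landelius and Knutsson assign to each pair and expresses it through $\mathcal E$ and $\mathcal M$. The step length is denoted by $\alpha$.

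### 3.1 Heuristic Dynamic Programming and Dual Heuristic Programming

HDP models the value function $K[x]$, and DHP models its gradient. Their recursion starts at $K_0=0$ and reads

$$K_{k+1}=K_k+\alpha\bigl(Q+L_k^TRL_k+(A+BL_k)^TK_k(A+BL_k)-K_k\bigr),\qquad L_k=L(K_k).$$

Because $L_k$ attains the minimum in eq. 3, this is

$$K_{k+1}=(1-\alpha)K_k+\alpha\,TK_k.\tag{6}$$

Its convergence is the subject of theorem B.1.

### 3.2 Action Dependent HDP and DHP

ADHDP models the Q-function $H[x,y]$, and ADDHP models its gradient. Their recursion starts at $H_0=0$ and, with $L_k=\Lambda(H_k)$, reads

$$H_{k+1}=H_k+\alpha\left(\begin{pmatrix}Q&0\\0&R\end{pmatrix}+\begin{pmatrix}A&B\\L_kA&L_kB\end{pmatrix}^TH_k\begin{pmatrix}A&B\\L_kA&L_kB\end{pmatrix}-H_k\right).$$

By eqs. 1 and 2, this is

$$H_{k+1}=(1-\alpha)H_k+\alpha\,\mathcal E\mathcal MH_k.\tag{7}$$

For $\alpha\in(0,1]$, induction gives $H_k\ge0$ and $H_{k,yy}\ge\alpha R$ for all $k\ge1$, so every step is defined. Its convergence is the subject of theorem B.2.

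## 4 Conclusions

Both recursions converge to the optimal parameters under controllability alone. Table 1 shows what replaces each step of the earlier proofs.

| Step | Landelius and Knutsson | Classical proof, $\alpha=1$ | This paper |
|---|---|---|---|
| Increase | Comparison lemma and auxiliary sequence | Finite horizon costs | Order preservation |
| Bound | Stabilizing feedback, Kronecker product, geometric series | Finite horizon costs and steering | The increase itself and steering |
| Q-function | Whole argument repeated | Not treated | Least fixed point |
| Uniqueness | Quoted | Observability and closed loop stability | Extremal ratio, under the exact condition |

Table 1: The ingredients of the three proofs.

For $\alpha=1$, the classical proof that eq. 6 converges is comparably short. The gain is that damping needs no additional argument, the Q-function needs no separate estimate, and uniqueness needs no stability theory.

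The theorems here, like the original ones, concern eqs. 6 and 7. Landelius and Knutsson apply them to sampled algorithms through a separate claim about gain matrices. Section B.1 shows that this claim is false, so no convergence of the sampled algorithms is asserted.

## A Quadratic forms

### A.1 Partial minimization

If $H_{yy}>0$, completing the square gives

$$H[x,y]=(H_{xx}-H_{xy}H_{yy}^{-1}H_{yx})[x]+H_{yy}[y-\Lambda(H)x].$$

This proves eq. 2, with $\mathcal MH=H_{xx}-H_{xy}H_{yy}^{-1}H_{yx}$. Both $\mathcal M$ and $\Lambda$ are continuous where $H_{yy}>0$. For $H=0$, eq. 2 holds with $\mathcal MH=0$.

### A.2 Limits and complex vectors

A monotone sequence of symmetric matrices $W_k$ converges if $W_k[x]$ is bounded for each $x$. Indeed, each $W_k[x]$ converges, and $4x^TW_kz=W_k[x+z]-W_k[x-z]$.

For complex $x$, put $W[x]=\bar x^TWx=W[\operatorname{Re}x]+W[\operatorname{Im}x]$. Statements about real trajectories then extend to complex ones by treating real and imaginary parts separately. If $W\ge0$, then $W[x]=0$ is equivalent to $Wx=0$.

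## B Proofs of convergence for adaptive critics

The first section explains the scope of the theorems and is not used afterwards. The convergence proofs consist of lemma B.1, part (a) of theorem B.1, and theorem B.2.

### B.1 Positive definite gain matrices

Section B.1 of [Landelius and Knutsson, 1996] claims that, for small $\alpha$, convergence survives multiplication of the update by a positive definite gain. The argument commutes a diagonal matrix with an orthogonal one (their eq. 73), and the conclusion fails even for HDP with Gaussian states.

For standard normal $x\in\mathbb R^2$, the averaged HDP update (their eq. 28) is

$$K_{k+1}=K_k+\alpha\,\mathcal C(TK_k-K_k),\qquad \mathcal C(X)=E\{X[x]\,xx^T\}=2X+(\operatorname{tr}X)I,$$

with $TK$ given by the right hand side of eq. 5. The gain $\mathcal C$ is symmetric and positive definite on symmetric matrices. Take the controllable system

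$$A=\begin{pmatrix}0&3\\0&0\end{pmatrix},\quad B=\begin{pmatrix}0\\1\end{pmatrix},\quad Q=I,\quad R=1.$$

For $K=\operatorname{diag}(a,b)$ we have $B^TKA=0$ and $TK=\operatorname{diag}(1,1+9a)$. The iterates from $K_0=0$ thus stay diagonal, and the error $e_k=(a_k-1,\ b_k-10)^T$ obeys

$$e_{k+1}=e_k+\alpha\begin{pmatrix}3&1\\1&3\end{pmatrix}\begin{pmatrix}-1&0\\9&-1\end{pmatrix}e_k .$$

The matrix product has eigenvalues $\mu=(3\pm i\sqrt{23})/2$, and $|1+\alpha\mu|>1$ for every $\alpha>0$. Since $e_0\ne0$, the iteration diverges, unless it first becomes undefined at $b_k=-1$. Multiplying the update by $\mathcal C^{-1}$ restores eq. 6.

### B.2 Proofs of convergence. HDP and DHP

**Theorem B.1 (Convergence of HDP and DHP)** *Let $\alpha\in(0,1]$, $R>0$ and $Q\ge0$, and let $(A,B)$ be controllable. Let $K_k$ be given by eq. 6 with $K_0=0$.*

*(a) The sequence $K_k$ increases to a limit $K^*$, which is the least positive semidefinite solution of the DARE.*

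*(b) The least cost of an infinite trajectory from $x$ is $K^*[x]$, and the feedback $L^*=L(K^*)$ attains it.*

*(c) The DARE has no other positive semidefinite solution if and only if*

$$Av=\lambda v,\quad Qv=0,\quad 0\ne v\in\mathbb C^n\quad\Longrightarrow\quad|\lambda|\le1.\tag{8}$$

Condition 8 holds in particular if $Q>0$, or if $(Q,A)$ is observable or detectable.

**Lemma B.1** *If $0\le P\le TP$, then along every trajectory and for every $N$,*

$$P[x_0]\le\sum_{j<N}r(x_j,y_j)+P[x_N].$$

*Equality holds if $P=TP$ and $y_j=L(P)x_j$ for all $j$.*

**Proof.** By eq. 3, $P[x_j]\le r(x_j,y_j)+P[x_{j+1}]$, with equality in the stated case. Sum over $j<N$. $\square$

**Proof of Theorem B.1**

*(a) Convergence.* The update $K\mapsto(1-\alpha)K+\alpha TK$ preserves order, so $K_0=0\le K_1$ gives $K_k\le K_{k+1}$ for all $k$. Since $\alpha>0$, this says that $K_k\le TK_k$. Lemma B.1, applied to a trajectory that steers $x$ to the origin in $n$ steps, now bounds every $K_k[x]$ by the cost of those steps. Hence $K_k$ increases to a limit $K^*$, and $K^*=TK^*$ by continuity. Any solution $P\ge0$ is fixed by the update, so $K_0\le P$ gives $K_k\le P$ for all $k$, and thus $K^*\le P$.

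*(b) Optimality.* By the equality case of the lemma, the feedback $L^*$ costs at most $K^*[x_0]$. Conversely, $K_k\le TK_k$ and eq. 6 give $K_{k+1}\le TK_k$. Along any trajectory we therefore have

$$K_k[x_0]\le r(x_0,y_0)+K_{k-1}[x_1]\le\dots\le\sum_{j<k}r(x_j,y_j).$$

Letting $k\to\infty$ shows that its cost is at least $K^*[x_0]$.

*(c) Sufficiency of condition 8.* Suppose that $P\ge0$ is a solution different from $K^*$. By (a), $P\not\le K^*$, so there is a largest $t\ge0$ with $\Delta=K^*-tP\ge0$, and $t<1$. Let $S\subseteq\mathbb C^n$ be the kernel of $\Delta$. The matrix $P$ does not vanish on $S$. Otherwise, since $\Delta$ is positive definite on $S^\perp$, we could increase $t$.

Take $x\in S$ and put $y=L^*x$. The lemma with $N=1$ is an equality for $K^*$ and an inequality for $P$, so

$$0=\Delta[x]\ge(1-t)\,r(x,y)+\Delta[Ax+By].$$

Both terms on the right are nonnegative and must vanish. This gives $y=0$, $Qx=0$ and $Ax\in S$. Thus $S$ is invariant under $A$, and by condition 8 the eigenvalues of $A$ on $S$ have modulus at most one.

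Choose a basis of $S$ in which $A$ is upper triangular. Let $v$ be the first basis vector with $Pv\ne0$, and let $\lambda$ be the corresponding diagonal entry. Since $P$ annihilates the earlier basis vectors,

$$P[A^nv]=|\lambda|^{2n}P[v]\le P[v].$$

Let $(x_j,y_j)$ steer $v$ to the origin in $n$ steps, at cost $c$. For $\varepsilon>0$, the trajectory $\bigl((1-\varepsilon)A^jv+\varepsilon x_j,\ \varepsilon y_j\bigr)$ leads from $v$ to $(1-\varepsilon)A^nv$. Its cost is $\varepsilon^2c$, because $QA^jv=0$. The lemma gives

$$P[v]\le\varepsilon^2c+(1-\varepsilon)^2P[v],\qquad\text{that is,}\qquad(2-\varepsilon)P[v]\le\varepsilon c.$$

Letting $\varepsilon\to0$ yields $Pv=0$, a contradiction.

*Necessity of condition 8.* Suppose that $Av=\lambda v$ and $Qv=0$, with $v\neq0$ and $|\lambda|>1$. Zero responses cost nothing from $v$, so $K^*v=0$ by (b). Then $L^*v=0$ by eq. 4, and $\lambda$ is an eigenvalue of $A+BL^*$.

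For $\delta>0$, let $P_\delta$ be the limit in (a) with $Q+\delta I$ in place of $Q$. By (b), $P_\delta$ decreases as $\delta\downarrow0$, and by continuity its limit $P\ge0$ solves the original DARE. With $D=A+BL(P_\delta)$, the perturbed DARE gives $P_\delta\ge\delta I+D^TP_\delta D$. If $Du=\mu u$ with $u\ne0$, then $(1-|\mu|^2)P_\delta[u]>0$, so $|\mu|<1$. In the limit, $A+BL(P)$ has no eigenvalue of modulus greater than one. Hence $P\ne K^*$. $\square$

### B.3 Proofs of convergence. ADHDP and ADDHP

**Theorem B.2 (Convergence of ADHDP and ADDHP)** *Let $\alpha\in(0,1]$, $R>0$ and $Q\ge0$, and let $(A,B)$ be controllable. Let $H_k$ be given by eq. 7 with $H_0=0$. Then $H_k$ increases to $H^*=\mathcal EK^*$, and the feedback matrices $L_k=\Lambda(H_k)$ converge to the optimal feedback*

$$L^*=-(R+B^TK^*B)^{-1}B^TK^*A.$$

**Proof.** The update in eq. 7 preserves order, and it fixes $H^*$ because $\mathcal M\mathcal EK^*=K^*$. From $H_0=0$ we therefore get $H_k\le H_{k+1}\le H^*$ for all $k$. The limit $H\le H^*$ has $H_{yy}\ge\alpha R>0$, so $H=\mathcal E\mathcal MH$ by continuity. Applying $\mathcal M$ shows that $\mathcal MH\ge0$ solves the DARE. Since $K^*$ is the least such solution,

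$$H=\mathcal E\mathcal MH\ge\mathcal EK^*=H^*.$$

Thus $H=H^*$, and $\Lambda(H_k)\to\Lambda(\mathcal EK^*)=L^*$ by eq. 4. $\square$
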